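# Query Learning Algorithm for Decision Lists of Logarithmic Width under Adversarial Smooth Distributions Revealed after Each Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an online algorithm with membership queries for decision lists whose terms have at most $w$ literals, with no bound on the length of the list. In each of $T$ trials, an adaptive adversary chooses a $p$-smooth distribution and the learner predicts the label of a vector drawn from it. Only afterwards does the learner get access to the ratios between the probabilities of neighboring vectors. For constant $p$, the algorithm runs in time polynomial in $n$, $2^w$, and $T$, and its expected number of mistakes is $(2+(\log T)/w)^{O(w)}$, independently of $n$. Consequently, all decision lists of width $O(\log n)$ are learnable with queries in polynomial time under any smooth distribution with known ratios. They are also learnable under an arbitrary distribution perturbed by bit flips of known constant rate, given unperturbed training vectors. The hypothesis is improper and is evaluated without any oracle.

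## 1. INTRODUCTION

Sakai, Takimoto, and Maruoka (1999) introduced smooth distributions, in which neighboring vectors have comparable probabilities. They showed that a function of constantly many terms is properly learnable under such distributions. Their method writes the outer function as $g_1\oplus\cdots\oplus g_d$ for nested monotone functions $g_1>\cdots>g_d$ and recovers the layers in turn. It is natural to ask whether layered functions remain learnable when neither the number of terms nor the number of layers is bounded.

Such an expansion is a decision list: list the prime implicants of $g_d$, then those of $g_{d-1}$, and so on, labeling each by the parity of its index. Suppose that these implicants have at most $a$ variables and the inner terms have at most $b$ literals. Then the composed function belongs to the class $w$-DL of Rivest (1987) with $w=ab$. This class also contains all DNF and CNF formulas of width $w$. Rivest's algorithm learns it in time $n^{O(w)}$, which is polynomial only for constant $w$.

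For DNF, membership queries give faster algorithms under particular distributions.

- Jackson (1997) learned polynomial-size DNF under the uniform distribution and bounded product distributions.
- Lovett, Wu, and Zhang (2020) showed that narrow decision lists can be shortened under the uniform distribution. They deduced that DNF of logarithmic width and any size is learnable under that distribution.
- Heidari and Khardon (2025) extended query learning of DNF to a class of tree-structured distributions.

These algorithms rely on representing DNF as a low-weight threshold of parities, and decision lists lack comparable representations (cf. Beigel, 1994). In related work, Gheorghiu (2027) learned DNF agnostically under the uniform distribution, and Chandrasekaran *et al.* (2026) extended the low-degree method to certain graphical models. Some assumption on the distribution appears necessary, because under cryptographic assumptions queries do not help in distribution-free learning of DNF (Angluin and Kharitonov, 1995).

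In this paper we learn the whole class $w$-DL in time polynomial in $n$ and $2^w$. To our knowledge, this was not known even for the uniform distribution. Our algorithm works while an adversary changes the smooth distribution at every trial, in the spirit of smoothed online learning (Rakhlin *et al.*, 2011). In contrast to Haghtalab *et al.* (2020), we assume no bound on the density: two smooth distributions can be almost disjoint.

**THEOREM 1.** *Let $1/p$ be a positive integer, and put $m=28+\lceil(\log_2T)/w\rceil$. Suppose that the learner has membership queries and, after each prediction, receives a ratio oracle for the $p$-smooth distribution just used (Definition 2). Then, for every target in $w$-DL and every adaptive adversary, Algorithm LEARN makes at most*
$$5\,(128m/p^2)^{3w}$$
*mistakes in expectation in $T$ trials. It runs in time polynomial in $n$, $T$, and $(2/p)^w$.*

For example, the adversary may choose any vector, whose bits are then flipped independently with probability $0.01$. The learner sees the original vector only after predicting the label of the perturbed one. Kalai and Teng (2008) suggested learning under arbitrary perturbed distributions as a research direction. Theorem 1 also covers Ising models with bounded total interaction at each site, with no assumption on mixing.

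The result has three limitations. It uses queries, its hypothesis is improper, and it needs the ratios during training. We do not settle polynomial-time learning under a smooth distribution that is known only through samples.

The algorithm rests on two lemmas, which we call the Compression Lemma and the Covering Lemma. To explain them, consider the list
$$(x_1x_2x_3,1),\quad(x_1x_2,0),\quad(x_4,1),\quad(\mathrm{TRUE},0).$$
No negative vector satisfies the first term. Suppose we find a set $h_1$ that contains every vector satisfying this term and few negative vectors. Outside $h_1$, no positive vector satisfies the second term, so we can repeat the step with the labels exchanged. Since $h_1$ contains the *entire* first term, the errors of successive layers merely add up. This outline follows the nested-difference method of Helmbold, Sloan, and Warmuth (1990).

The task in each layer is therefore to cover all short terms that avoid a set $A$, while covering little of $A$ under a distribution that has not yet been chosen. We move this task to a fixed product space of sparse random partial assignments. Every smooth distribution gives a way of completing such an assignment to a vector. We record the assignments that some earlier distribution completes to a vector of $A$.

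The Covering Lemma turns the recorded set into a cover. It shows that a new distribution can cause many errors only by enlarging the recorded set, whose measure cannot exceed 1. The Compression Lemma shows that few layers suffice, for all smooth distributions at once.

## 2. PRELIMINARIES

Let $\Sigma=\{0,1\}$ and $w\ge1$. We identify a term with its set of literals and with a partial assignment in $\Omega=\{0,1,*\}^n$. Thus $t\subseteq v$ means that the vector $v\in\Sigma^n$ satisfies $t$. For $r,t\in\Omega$, let $r^t$ be the result of overwriting $r$ by the literals of $t$. A Boolean function is identified with the set on which it equals 1.

For $0<\alpha\le1/2$, let $P_\alpha$ be the distribution on $\Omega$ whose coordinates are independently $0$, $1$, and $*$ with probabilities $\alpha$, $\alpha$, and $1-2\alpha$.

**DEFINITION 1.** A decision list is a sequence of rules $(t_1,b_1),\dots,(t_s,b_s)$, where the $t_i$ are terms, $t_s=\emptyset$, and $b_i\in\Sigma$. Its value at $v$ is $b_i$ for the least $i$ with $t_i\subseteq v$. The class $w$-DL consists of the lists in which $|t_i|\le w$ for all $i$.

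A distribution $D$ on $\Sigma^n$ is *$p$-smooth* if $D(v)\ge pD(v')$ whenever $v$ and $v'$ differ in one coordinate. A *ratio oracle* returns $D(v)/D(v')$ for such pairs. We may decrease $p$ so that $1/p$ is an integer.

**DEFINITION 2.** The learner is given $n,w,p,T$ and a membership oracle for a fixed target $f$. Each trial has three steps.

1. An adversary, who knows $f$, the history, and the learner's state, chooses a $p$-smooth distribution $D$.
2. The learner receives $v\sim D$ and predicts $f(v)$ without calling any oracle.
3. The learner receives a ratio oracle for $D$.

Between trials, the learner may call the membership oracle and all ratio oracles received so far.

Oracle calls and comparisons with uniform random numbers in $[0,1]$ have unit cost. Throughout, we put
$$\sigma=p/2,\qquad \rho=\sigma^2/32=p^2/128,\qquad \gamma=\rho/4,\qquad \Lambda=\gamma^{-w}\ge512^w .$$
Under a $p$-smooth distribution, each value of a coordinate has probability at least $\sigma$ given all the other coordinates.

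Fix $0<\alpha\le\sigma$. For $x\in\Sigma^n$ and $\omega\in[0,1]^n$, define the *completion map* $\varphi=\varphi_{D,x,\omega}:\Omega\to\Sigma^n$ as follows. On input $r$, start with $z=x$ and process $i=1,\dots,n$ in order.

- If $r_i\ne*$, set $z_i=r_i$.
- Otherwise, let $q$ be the probability under $D$ that coordinate $i$ is 1, given the current values of the other coordinates. Set $z_i=1$ if $(1-2\alpha)\omega_i<q-\alpha$, and set $z_i=0$ if not.

The final $z$ is $\varphi(r)$. It always contains $r$, and it can be computed with the ratio oracle. We take $\alpha=\rho$ unless stated otherwise.

**LEMMA 1.** *Let $D$ be $p$-smooth. Choose $x\sim D$, $r\sim P_\alpha$, and a uniform $\omega$ independently, and put $y=\varphi(r)$. Then $y\sim D$, and the law of $(x,y)$ does not depend on $\alpha$.*

*Given $(x,y)$, the coordinates of $r$ are independent. Coordinate $i$ equals $y_i$ with probability $\alpha/q_i$ and equals $*$ otherwise, where $q_i\in[\sigma,1]$ depends only on $D,x,y$.*

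*Proof.* Let $q_i$ be the probability under $D$ of the value $y_i$, given that the other coordinates are $(y_1,\dots,y_{i-1},x_{i+1},\dots,x_n)$. Step $i$ produces $y_i$ together with $r_i=y_i$ with probability $\alpha$, and together with $r_i=*$ with probability $q_i-\alpha$. Hence each step redraws a coordinate from its conditional distribution, which preserves $D$. For $r\subseteq y$, the probability of $(x,r,y)$ is
$$D(x)\prod_{r_i\ne*}\alpha\prod_{r_i=*}(q_i-\alpha).$$
The remaining assertions follow from this formula. ∎

## 3. LEARNING ALGORITHM

For a decision list, let $X_i$ be the set of vectors whose first satisfied term is $t_i$, and put
$$R_i=\{r\in\Omega\mid r\subseteq v\text{ for some }v\in X_i\}.$$
By Lemma 1, every $p$-smooth distribution $D$ satisfies
$$D(X_i)\le P_\rho(R_i).\tag{1}$$

The first lemma extends the compression theorem of Lovett *et al.* (2020), from whom we take the idea of bounding a sum of fractional powers. In place of their encoding and hypercontractivity arguments, we use a splitting argument in the style of Bollobás and Thomason (1987).

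**LEMMA 2 (Compression Lemma).** *For every list in $w$-DL and every integer $m\ge1$,*
$$\sum_iP_\rho(R_i)^{1/m}\le(m/\rho)^w.$$

*Proof.* Put $\alpha=\rho/m$. We first show that
$$P_\rho(R)\le P_\alpha(R)^m\tag{2}$$
for every $R\subseteq\Omega$ that is closed under deleting literals. Draw $r\sim P_\rho$ and send each of its literals to a uniformly random one of $m$ parts $r^{(1)},\dots,r^{(m)}$. If $r\in R$, then all the parts belong to $R$.

Now make the parts independent, one coordinate at a time. Fix all other coordinates of all the parts. If some part lies outside $R$ even when the present coordinate is $*$, then the probability that all parts lie in $R$ is zero both before and after the change. Otherwise, let $a_j\in\{0,1,2\}$ count the literals on this coordinate whose addition takes $r^{(j)}$ out of $R$. The probability changes from $1-\alpha\sum_ja_j$ to $\prod_j(1-\alpha a_j)$, so it does not decrease. This proves (2).

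Next, let $E_i=\{r\in R_i\mid t_i\subseteq r\}$. These sets are disjoint: if $r\in E_i\cap E_j$ with $i<j$, then some vector of $X_j$ satisfies $t_i$, which is impossible. Also, $r\in R_i$ implies $r^{t_i}\in R_i$, so
$$P_\alpha(E_i)=\alpha^{|t_i|}\Pr_{r\sim P_\alpha}[r^{t_i}\in R_i]\ge\alpha^wP_\alpha(R_i)\ge\alpha^wP_\rho(R_i)^{1/m}.$$
Summing over $i$ completes the proof. ∎

Put $B=(m/\rho)^w$. Call rule $i$ *heavy* if $P_\rho(R_i)^{1/m}\ge1/B$, and *light* otherwise. By Lemma 2, there are at most $B^2$ heavy rules, and
$$\sum_{i\text{ light}}P_\rho(R_i)\le B\cdot B^{-(m-1)}=B^{2-m}.\tag{3}$$
By (1), the heavy rules and the default rule form a single sublist whose error is at most $B^{2-m}$ under every $p$-smooth distribution.

The second lemma constructs a layer. Its one-sided guarantee resembles that of reliable learning (Kalai, Kanade, and Mansour, 2012). Here, however, part (i) holds at every vector and part (ii) holds for all smooth distributions simultaneously.

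**LEMMA 3 (Covering Lemma).** *Let $0<\zeta,\delta<1$ and $\theta=\zeta^4/\Lambda^{16}$. Given an oracle for any $H:\Omega\to\Sigma$, a procedure COVER outputs a function $h:\Sigma^n\to\Sigma$ such that the following hold with probability at least $1-\delta$.*

(i) *If $|t|\le w$ and $\Pr_{r\sim P_\rho}[H(r^t)=1]\le\theta$, then $h(v)=1$ for every $v\supseteq t$.*

(ii) *For every $p$-smooth $D$ and every $A\subseteq\Sigma^n$,*
$$D(A\cap h)\le\zeta+2\Lambda\Pr[\varphi(r)\in A\text{ and }H(r)=0],$$
*where $\varphi$ and $r$ are drawn as in Lemma 1.*

*Running COVER and evaluating $h$ take time polynomial in $n,\Lambda,1/\zeta$, and $\log(1/\delta)$. Evaluating $h$ requires no oracle.*

We describe COVER here and prove the lemma in Section 4. For real functions on $\Omega$, define
$$\langle g,g'\rangle=\mathbf E[g(r)g'(r')],\qquad \|g\|^2=\langle g,g\rangle .$$
Here $r\sim P_\rho$, and $r'$ is obtained by redrawing each coordinate of $r$ independently with probability $1/2$. On one coordinate, write $g=a+g_0$, where $a$ is a constant, $\mathbf Eg_0=0$, and $\mathbf Eg_0^2=\kappa^2$. Then
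$$\|g\|^2=a^2+\kappa^2/2.\tag{4}$$
The form on $n$ coordinates is the tensor power of this one. It is therefore an inner product, and $\|g\|^2\le\mathbf Eg^2$.

For a literal $\ell$, let $\partial_\ell g(r)=g(r^\ell)-g(r)$. For a term $u$, put
$$g_u(r)=\Big(\prod_{\ell\in u}\partial_\ell\Big)H(r)=\sum_{u'\subseteq u}(-1)^{|u\setminus u'|}H(r^{u'}),\qquad I(u)=\gamma^{|u|}\|g_u\|^2 .$$
Möbius inversion gives
$$H(r^t)=\sum_{u\subseteq t}g_u(r).\tag{5}$$

COVER has three steps. The first is a search in the manner of Kushilevitz and Mansour (1993), carried out level by level as in Bshouty *et al.* (2005) and Awasthi *et al.* (2013).

1. Start with $L=\{\emptyset\}$. For each member of $L$ with fewer than $w$ literals, consider every extension $u$ by one literal. Estimate $I(u)$ within $\theta/4$, and add $u$ to $L$ if the estimate is at least $3\theta/4$. If $|L|$ ever exceeds $1+2/\theta$, return TRUE.

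2. For all $u,u'\in L$, compute an estimate $G(u,u')$ of $\langle g_u,g_{u'}\rangle$ within $\theta/4$.

3. Put $\beta=\Lambda^2\sqrt\theta=\zeta^2/\Lambda^6$. Return the function $h$ that accepts $v$ exactly when the following linear system in $(\pi_u)_{u\in L}$ is feasible:
$$\begin{gathered}
\pi_\emptyset=1,\qquad \pi_u\ge0,\qquad \pi_u=0\ \text{ unless }u\subseteq v,\qquad \sum_u\pi_u\le2^w,\\
\Big|\sum_{u'}G(u,u')\pi_{u'}\Big|\le\beta\quad\text{for all }u\in L .
\end{gathered}\tag{6}$$

A solution of (6) is a fractional substitute for the family of subterms of a term satisfied by $v$. The procedure never has to identify an actual term of the target.

The learning algorithm is given in Fig. 1. It does not list the sets $A_j$ and $H_j$. It tests membership in them by using the oracles.

```
Algorithm LEARN(n, w, p, T):
begin
  m ← 28 + ⌈(log₂ T)/w⌉;   B ← (m/ρ)^w;   J ← 2B²;
  ζ ← 1/(JT);   δ ← 1/(JT²);
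  h_1, ..., h_J ← TRUE;   Φ ← ∅;
  for each of the T trials do
    begin
      for j ← 1 to J do
        begin
          A_j ← { z | f(z) ≠ j mod 2, and h_i(z) = 0 for all i < j };
          H_j ← { r | φ(r) ∈ A_j for some φ ∈ Φ };
          h_j ← h_j ∧ COVER(H_j, ζ, δ)
        end;
      receive v;
      predict j mod 2 for the least j with h_j(v) = 1
        (predict 0 if there is none);
      receive the ratio oracle for D;
      draw ω uniformly from [0,1]^n;
      Φ ← Φ ∪ { φ_{D,v,ω} }
    end
end.
```

**FIG. 1.** Algorithm LEARN.

## 4. CORRECTNESS

We first show that the search in COVER is short and complete.

**LEMMA 4.** *We have $\sum_{u\in\Omega}I(u)\le1$. If $u'\subseteq u$, then $I(u)\le I(u')$.*

*Proof.* Consider one coordinate, with the notation of (4). For the literal that assigns $b$, we have $\partial_bg=g_0(b)-g_0$, so $\|\partial_bg\|^2=g_0(b)^2+\kappa^2/2$. Since $\rho(g_0(0)^2+g_0(1)^2)\le\kappa^2$,
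$$\|g\|^2+\gamma\|\partial_0g\|^2+\gamma\|\partial_1g\|^2\le a^2+\Big(\frac34+\frac\rho4\Big)\kappa^2\le\mathbf Eg^2,$$
$$\gamma\|\partial_bg\|^2\le\Big(\frac14+\frac\rho8\Big)\kappa^2\le\|g\|^2 .$$
Inequalities between positive semidefinite quadratic forms are preserved under tensor products. The $n$th tensor power of the first inequality gives $\sum_uI(u)\le\mathbf EH^2\le1$. Applying the second on the coordinates of $u\setminus u'$ gives $I(u)\le I(u')$. ∎

In particular,
$$\sum_{|u|\le w}\|g_u\|^2\le\Lambda.\tag{7}$$

Fix a $p$-smooth distribution $D$. With $(x,r,y)$ as in Lemma 1, define the random variable
$$Kg=\mathbf E[g(r)\mid x,y].$$
The next lemma is a hypercontractive inequality, proved by the method of Bonami (1970).

**LEMMA 5.** *For every real function $g$ on $\Omega$, $\mathbf E(Kg)^4\le\|g\|^4$.*

*Proof.* Let $Sg(r')$ be the expectation of $g$ when each literal of $r'$ is kept independently with probability $\rho/\sigma$. Compare Lemma 1 for $\alpha=\rho$ and for $\alpha=\sigma$. This gives $Kg=\mathbf E[Sg(r')\mid x,y]$, where $r'$ has marginal distribution $P_\sigma$. By Jensen's inequality, it suffices to prove $\mathbf E_{P_\sigma}(Sg)^4\le\|g\|^4$.

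On one coordinate, $Sg=a+Sg_0$, and $Sg_0$ has mean zero under $P_\sigma$. The function $Sg_0$ differs from $(\rho/\sigma)g_0$ by a constant, and $|g_0|\le\kappa/\sqrt\rho$. A function with mean zero is bounded in absolute value by the length of its range. Hence $|Sg_0|\le c$, where $c=2\sqrt\rho\,\kappa/\sigma$ and so $c^2=\kappa^2/8$. It follows that
$$\mathbf E(Sg)^4\le a^4+6a^2c^2+4|a|c^3+c^4\le a^4+8a^2c^2+3c^4\le(a^2+4c^2)^2=\|g\|^4.$$

For $n$ coordinates, write $g=\sum_ke_k\otimes g^{(k)}$, where $(e_k)$ is an orthonormal basis for the first coordinate. The one-coordinate bound, the triangle inequality in $L^2$, and induction give
$$\big(\mathbf E(Sg)^4\big)^{1/2}\le\Big(\mathbf E\Big(\sum_k(Sg^{(k)})^2\Big)^2\Big)^{1/2}\le\sum_k\|g^{(k)}\|^2=\|g\|^2.\qquad∎$$

A solution of (6) depends on the vector being classified, so we need a bound that holds for all solutions at once. For a real vector $\pi$ indexed by terms with at most $w$ literals, write $g_\pi=\sum_u\pi_ug_u$.

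**LEMMA 6.** *Let $\xi>0$. With probability at least $1-\Lambda^2\xi$ over $(x,y)$, every $\pi$ with $\sum_u|\pi_u|\le2^w$ and $\|g_\pi\|\le\xi$ satisfies $|Kg_\pi|\le1/2$.*

*Proof.* The operator $Cg=\sum_{|u|\le w}\langle g,g_u\rangle g_u$ is positive semidefinite, and its trace is at most $\Lambda$ by (7). Put $\lambda=\xi/4^{w+1}$. Let $e_1,\dots,e_N$ be an orthonormal basis for the span of the eigenvectors with eigenvalue above $\lambda$. Then $N\le\Lambda/\lambda$.

Let $g_u^\perp$ be the component of $g_u$ orthogonal to this span. We have
$$\|g_u^\perp\|^4=\langle g_u^\perp,g_u\rangle^2\le\langle g_u^\perp,Cg_u^\perp\rangle\le\lambda\|g_u^\perp\|^2,$$
so $\sum_u\|g_u^\perp\|^4\le\lambda\Lambda$.

For every $\pi$ in the statement, splitting $g_\pi$ into its two components gives
$$|Kg_\pi|\le\xi\Big(\sum_{k\le N}(Ke_k)^2\Big)^{1/2}+2^w\max_u|Kg_u^\perp| .$$
The right-hand side does not depend on $\pi$. By Lemma 5, $\mathbf E\sum_k(Ke_k)^2\le\Lambda/\lambda$ and $\mathbf E\sum_u(Kg_u^\perp)^4\le\lambda\Lambda$. By Markov's inequality, the probability that either summand exceeds $1/4$ is at most
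$$16\xi^2\Lambda/\lambda+256\cdot16^w\lambda\Lambda=128\cdot4^w\Lambda\xi\le\Lambda^2\xi.\qquad∎$$

*Proof of Lemma 3.* A value of $g_u$ needs at most $2^w$ calls to $H$ and has magnitude at most $2^w$. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with probability at least $1-\delta$. Assume that they are accurate. This event does not refer to $D$ or $A$.

Every nonempty $u\in L$ then has $I(u)\ge\theta/2$. By Lemma 4, the size limit is not exceeded, and $L$ contains every $u$ with $|u|\le w$ and $I(u)\ge\theta$. The system (6) has polynomial size, which gives the time bounds.

(i) Let $t$ be as in the statement and let $v\supseteq t$. Take $\pi$ to be the indicator of $\{u\in L\mid u\subseteq t\}$. It satisfies the first line of (6). Each subterm $u$ of $t$ outside $L$ has $\|g_u\|^2\le\Lambda\theta$. Hence, by (5),
$$\|g_\pi\|\le\sqrt\theta+2^w\sqrt{\Lambda\theta}\le2\Lambda\sqrt\theta.$$
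For $u\in L$, the Cauchy–Schwarz inequality and (7) now give
$$\Big|\sum_{u'}G(u,u')\pi_{u'}\Big|\le2\Lambda^{3/2}\sqrt\theta+2^w\theta/4\le\beta .$$
Thus $h(v)=1$.

(ii) Every solution of (6) satisfies
$$\|g_\pi\|^2\le2^w(\beta+2^w\theta/4)\le\Lambda\beta=\zeta^2/\Lambda^5 .$$
Apply Lemma 6 with $\xi=\zeta/\Lambda^2$. Outside an event of probability at most $\zeta$, every solution has $|Kg_\pi|\le1/2$.

Put $Z=\Pr[H(r)=0\mid x,y]$, and let $u\subseteq y$ with $|u|\le w$. By Lemma 1, given $(x,y)$, the assignment $r^u$ has the law of $r$ conditioned on $u\subseteq r$. That event has conditional probability at least $\rho^w$. Therefore
$$\Pr[H(r^u)=0\mid x,y]\le\rho^{-w}Z .$$
By the alternating sum that defines $g_u$, the value $Kg_u$ is within $2^w\rho^{-w}Z$ of 1 if $u=\emptyset$, and of 0 otherwise.

If $h(y)=1$, a solution of (6) for $v=y$ consequently satisfies
$$Kg_\pi\ge1-4^w\rho^{-w}Z=1-\Lambda Z.$$
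So, outside the exceptional event, $h(y)=1$ implies $Z\ge1/(2\Lambda)$. Since $y\sim D$,
$$D(A\cap h)\le\zeta+2\Lambda\,\mathbf E[1_A(y)Z]=\zeta+2\Lambda\Pr[y\in A,\ H(r)=0].\qquad∎$$

We turn to LEARN. Since $B\ge\Lambda\ge512^w$ and $\zeta=1/(2B^2T)$, the choice of $m$ gives
$$\rho^{-w}B^{2-m}\le B^{3-m}\le\frac1{16T^4B^{24}}\le\theta .\tag{8}$$

Number the heavy rules in their order in the target. Assign the $k$th one to layer $2k-1$ if its label is 1, and to layer $2k$ if its label is 0. Say that a call of COVER *succeeds* if its output satisfies (i) and (ii) of Lemma 3.

**LEMMA 7.** *As long as all calls of COVER succeed, $h_j$ contains every vector satisfying the heavy term assigned to layer $j$.*

*Proof.* We use induction over the updates. Initially $h_j=\mathrm{TRUE}$. Consider an update of a layer $j$ with assigned term $t$.

Suppose that $z\in A_j$ satisfies $t$. Since $f(z)$ differs from the label of $t$, the first rule satisfied by $z$ comes earlier in the target. This rule is light, because the earlier heavy terms are contained in earlier layers, and those layers are disjoint from $A_j$.

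If $H_j(r^t)=1$, then $r^t$ is contained in such a vector $z$. Hence $r^t\in R_i$ for some light rule $i$. The law of $r^t$ is $P_\rho$ conditioned on an event of probability at least $\rho^w$. By (3) and (8),
$$\Pr[H_j(r^t)=1]\le\rho^{-w}B^{2-m}\le\theta.$$
By Lemma 3(i), the new cover contains every vector satisfying $t$. So does its intersection with the old $h_j$. ∎

**LEMMA 8.** *The expected number of mistakes of LEARN is at most $5B^3$.*

*Proof.* Whether or not the calls succeed, each $h_j$ only shrinks from trial to trial. Hence each $A_j$ and each $H_j$ only grows.

Condition on the history up to the adversary's choice of $D$ in a given trial, and put
$$\Delta_j=\Pr[\varphi(r)\in A_j,\ H_j(r)=0],$$
with $\varphi$ and $r$ drawn as in Lemma 1. The map stored at the end of this trial has exactly the law of $\varphi$. The conditional expected increase of $P_\rho(H_j)$ is therefore at least $\Delta_j$. Since $P_\rho(H_j)\le1$,
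$$\mathbf E\sum_{\text{trials}}\Delta_j\le1\quad\text{for each }j.\tag{9}$$

Suppose that all calls so far have succeeded. A mistake on $v$ can occur in two ways.

- No layer accepts $v$. By Lemma 7, the first rule satisfied by $v$ is then light. By (1), (3), and (8), this has probability at most $1/T$.
- The first accepting layer $j$ has the wrong label. Then $v\in A_j\cap h_j$. By Lemma 3(ii), this has probability at most $\zeta+2\Lambda\Delta_j$.

The probability that any call fails is at most $JT\delta=1/T$, so failures contribute at most one expected mistake. Summing over trials and layers and using (9), we obtain the bound
$$1+1+JT\zeta+2\Lambda J\le3+4B^3\le5B^3.\qquad∎$$

**LEMMA 9.** *LEARN runs in time polynomial in $n$, $T$, and $(2/p)^w$.*

*Proof.* Since $m\le29+(\log_2T)/w$,
$$B\le(29/\rho)^w e^{(\log_2T)/29}\le(29/\rho)^wT^{1/20}.\tag{10}$$
Each $h_j$ is a conjunction of at most $T$ explicit linear feasibility tests. One evaluation of $H_j$ needs at most $T$ completions, $T$ membership queries, and $JT^2$ such tests. The tests use only their stored lists and matrices, so no recursion occurs between layers. There are $JT$ calls of COVER, and each takes polynomial time by Lemma 3. ∎

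Lemmas 8 and 9 prove Theorem 1. We close with two consequences.

**COROLLARY 1.** *For constant $p$, the following can be done for $w$-DL with membership queries, in time polynomial in $n$, $2^w$, and $1/\varepsilon$.*

(i) *Let $\mathcal D$ be an arbitrary mixture of $p$-smooth distributions. Suppose each training vector comes with a ratio oracle for its component. Then, with probability at least $3/4$, one can find a hypothesis with error at most $\varepsilon$ under $\mathcal D$. Test vectors need no such oracle.*

(ii) *Suppose a teacher rejects a hypothesis exactly when some $p$-smooth distribution gives it error above $\varepsilon$, and then supplies a sample and a ratio oracle for such a distribution. Then, with probability at least $3/4$, one can find a single hypothesis with error at most $\varepsilon$ under every $p$-smooth distribution.*

*Proof.* Take $T=\lceil(20(29/\rho)^{3w}/\varepsilon)^2\rceil$. By (10), $5B^3\le\varepsilon T/4$.

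For (i), use an independent training vector in each trial. The hypothesis of a uniformly random trial has expected error at most $\varepsilon/4$, so its error is at most $\varepsilon/2$ with probability at least $1/2$. Repeat a constant number of times and select a hypothesis on fresh examples.

For (ii), let the teacher act as the adversary. A rejected hypothesis makes a mistake with probability above $\varepsilon$, so the expected number of rejections is at most $T/4$. By Markov's inequality, all $T$ hypotheses are rejected with probability at most $1/4$. ∎

Part (i) includes a single smooth distribution with known ratios. It also includes an arbitrary distribution followed by independent bit flips of known constant rate $0<\eta\le1/2$, given unperturbed training vectors. In that case each component is $\eta/(1-\eta)$-smooth, and the unperturbed vector determines its ratios.

**COROLLARY 2.** *For constant $p$, in the model of Definition 2, $s$-term DNF of any width can be learned with at most $\varepsilon T+(2s/\varepsilon)^{O(1)}$ expected mistakes, in time polynomial in $n,s,1/\varepsilon$, and $T$.*

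*Proof.* Run LEARN with $J=1$ and $w=\lceil\sigma^{-1}\ln(2s/\varepsilon)\rceil$. Then $A_1=f^{-1}(0)$, so every term $t$ of the target has $H_1(r^t)=0$ for all $r$. By Lemma 3(i), all terms with at most $w$ literals remain covered. The longer terms have total probability at most $s(1-\sigma)^w\le\varepsilon$ in each trial. The argument of Lemma 8 gives at most $\varepsilon T+2+2\Lambda$ expected mistakes. ∎
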